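\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rel}{\to}
\newcommand{\rrel}{\to^{*}}
\newcommand{\new}{\rightsquigarrow}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\refdia}{{\langle *\rangle}}
\newcommand{\f}{\varphi}
\newcommand{\tuple}{\overline}
\newcommand{\imp}{\Rightarrow}
\newcommand{\Nat}{\mathbb N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\muL}{\mu\text{-}\Lambda}
\newcommand{\Log}{\mathrm{Log}_\mu}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sN}{\mathsf N}
\newcommand{\sC}{\mathsf C}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Pt}{\mathrm{pt}}
\newcommand{\Pos}{\mathrm{pos}}
\newcommand{\More}{\mathrm{more}}
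\newcommand{\Nsucc}{\mathrm{nsucc}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\Later}{\mathrm{later}}
\newcommand{\head}[1]{\medskip\par\noindent\textbf{#1}\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{A Decidable Sahlqvist Logic and\\ Its Topological Mu-Calculus:\\
incompleteness and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baltag, Bezhanishvili and Fern\'andez-Duque proved that completeness and the
finite model property survive the addition of fixed points to any canonical
cofinal subframe logic over $\mathsf{wK4}$. We show how much can be lost
without the subframe hypothesis. We construct a finitely axiomatized Sahlqvist
logic $\Lambda$ above $\mathsf{K4}$ that has the polysize model property, is
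coNP-complete, and is the logic of a class of countable $T_1$ spaces under the
Cantor derivative. Its extension by Kozen's axiom and rule is undecidable, and
is not the logic of any class of Kripke frames or spaces. Validity of
$\mu$-formulas is $\Pi^1_2$-complete over $\Lambda$-frames, which is the
maximum for a finitely axiomatized Sahlqvist logic, and $\Sigma^1_1$-hard over
topological $\Lambda$-spaces. The lower bounds use no free variables and just
one fixed point, the perfect core of a modally definable set.
\end{abstract}

\section{Introduction}

Fixed points add much to the expressive power of modal logic, and over
arbitrary Kripke frames their cost is moderate: the modal $\mu$-calculus is
decidable, and is axiomatized by Kozen's axiom and rule \cite{Kozen,Wal00}.
Many applications concern a narrower class of structures, described by some
modal logic $L$. One would then like the good properties of $L$ to pass to the
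system $\mu\text{-}L$ obtained by adding that axiom and rule.

The topological setting looks especially favorable to such a transfer. Here
$\Diamond$ is read as the Cantor derivative \cite{MT44}, so that the logic of
all spaces is $\mathsf{wK4}$ and that of $T_D$ spaces is $\mathsf{K4}$
\cite{Esakia04}. Over $\mathsf{wK4}$, reachability is already modally
definable, the alternation hierarchy collapses \cite{PT22}, and all fixed
points can be expressed by suitable tangle operators \cite{DO09,FDP23}.

Baltag, Bezhanishvili and Fern\'andez-Duque \cite[Thm.~VII.2]{BBF} proved a
general transfer theorem in this setting: if $L$ is a canonical cofinal
subframe logic over $\mathsf{wK4}$, then $\mu\text{-}L$ is complete for the
finite $L$-frames. When $L$ is finitely axiomatized, $\mu\text{-}L$ is
therefore decidable. They select a submodel of finite depth from the canonical
model, and need the subframe hypothesis only to see that it is based on an
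$L$-frame. The hypothesis has the same role in Fine's proof \cite{Fine85} of
the finite model property (FMP) without fixed points. So one may suspect that
it is a stand-in for the FMP of $L$, or that canonicity alone yields at least
completeness.

\medskip

Our aim is to refute both suspicions and to measure by how much they fail. We
construct a finitely axiomatized Sahlqvist, hence canonical, logic
$\Lambda\supseteq\mathsf{K4}$ that is topologically complete and has
countermodels of polynomial size. It is thus no harder to decide than
classical propositional logic. Yet $\muL$ is undecidable, and is both Kripke
incomplete and topologically incomplete. No better choice of axioms helps:
validity of $\mu$-formulas is $\Pi^1_2$-complete over $\Lambda$-frames and
$\Sigma^1_1$-hard over topological $\Lambda$-spaces. For provability, for
validity on finite frames and for validity on all frames, this one example
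attains the highest complexity that a finitely axiomatized Sahlqvist logic can
have.

The axioms of $\Lambda$ describe a counter machine. Simulating machines by
variable-free formulas over $\mathsf{K4}$ is a technique of Chagrov (see
\cite[Ch.~16]{CZ97}), whose usual purpose is to make the modal logic itself
undecidable. We need a simulation that modal formulas cannot exploit. To get
one, we express every test, including ``this configuration is absent'', by a
\emph{positive} formula. The axioms then stay valid when intervals of counter
values are merged into clusters, and this gives small models. A single fixed
point, saying that a certain perfect core is locally empty, forbids these
clusters and makes the simulation exact.

The closest earlier result is Hemaspaandra's \cite{Hem96}: there is a
decidable, finitely axiomatizable, canonical logic that becomes highly
undecidable when the reflexive-transitive closure modality is added. That
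modality is definable over $\mathsf{wK4}$, so no example of that kind exists
in the topological setting. To our knowledge, no failure of transfer had been
published for the $\mu$-calculus of a canonical transitive logic with the FMP.

\head{The structure of this paper}
Section~\ref{secPrelim} fixes notation and Section~\ref{secMain} states the
results. Section~\ref{secMachine} describes the machine, from which
Section~\ref{secLogic} builds $\Lambda$. Section~\ref{secSmall} treats modal
formulas, and Sections~\ref{secSim} and~\ref{secProof} treat fixed points.
Section~\ref{secConcl} returns to related work.

\section{Derivative spaces and their $\mu$-calculus}\label{secPrelim}

We use the framework of \cite{BBF}. A \emph{derivative space} is a set $\cX$
with an operator $d$ on its subsets that preserves finite unions, including
the empty one, and satisfies $ddY\subseteq Y\cup dY$. A topological space is
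always regarded as a derivative space by letting $dY$ be the set of limit
points of $Y$.

In a frame $(W,\rel)$, we say that $w$ \emph{sees} $v$ if $w\rel v$. We write
$\rrel$ for the reflexive closure of $\rel$, and put
$w\up:=\{v:w\rel v\}$, $w\up^*:=\{v:w\rrel v\}$ and
$Y\dn:=\{w:w\up\cap Y\neq\varnothing\}$. A frame is \emph{weakly transitive}
if $\rrel$ is transitive, and it is then a derivative space with $dY:=Y\dn$.
The irreflexive frames of this kind are exactly the Alexandroff topological
spaces \cite[Sec.~II]{BBF}.

\head{Syntax and semantics}
The \emph{$\mu$-formulas} are built from $\top$ and variables by $\neg$,
$\wedge$, $\Diamond$ and $\nu x.\theta$, with $\theta$ positive in $x$. Those
without $\nu$ are \emph{modal}. We use the usual abbreviations, as well as
$\refdia\f:=\f\vee\Diamond\f$. Given a valuation, $\|\Diamond\f\|$ is
$d\|\f\|$, and $\|\nu x.\theta\|$ is the union of all $Y$ with
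$Y\subseteq\|\theta(Y)\|$. We write $\Log(\mathfrak C)$ for the set of
$\mu$-formulas valid on a class $\mathfrak C$ of derivative spaces.

A \emph{d-morphism} is a map $\pi$ between derivative spaces with
$\pi^{-1}dY=d\pi^{-1}Y$ for all $Y$. If $\pi$ is onto, every $\mu$-formula
satisfiable on its range is satisfiable on its domain \cite[Sec.~V]{BBF}.

\head{Logics}
Let $L\supseteq\mathsf{wK4}$ be a normal modal logic. An \emph{$L$-space} is a
derivative space validating $L$; this includes the $L$-frames. The system
$\mu\text{-}L$ has all instances of $L$ in the language with fixed points,
modus ponens, necessitation, and the following:
\begin{itemize}
\item \emph{Fixed Point Axiom}: $\nu x.\theta\imp\theta(\nu x.\theta)$;
\item \emph{Induction Rule}: from $\f\imp\theta(\f)$ infer
$\f\imp\nu x.\theta$.
\end{itemize}
It is sound for $L$-spaces \cite[Sec.~III]{BBF}.

An implication is a Sahlqvist formula whenever its consequent is positive in
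all variables and its antecedent is built by $\wedge$ and $\Diamond$ from
variables, boxed variables and variable-free formulas. A logic axiomatized by
finitely many Sahlqvist formulas is canonical, hence Kripke complete, and its
frames are defined by a first-order sentence \cite[Chs.~3--4]{BdRV}.

\head{The perfect core}
The only fixed point needed for our lower bounds is
\[
\Theta:=\nu x.\Diamond(x\wedge\chi),\qquad\text{where }\chi:=\Diamond\Box\bot .
\]
This is $\Diamond^\infty\chi$ in the notation of \cite{BBF}. In a $T_D$ space,
$\|\chi\|$ is the closed set of limits of isolated points, and $\|\Theta\|$ is
its largest perfect subset. In a frame, $w\models\Theta$ iff there is an
infinite path $w\rel w_1\rel w_2\rel\cdots$, repetitions allowed, with
$w_n\models\chi$ for all $n\geq1$.

\section{The limits of transfer: main results}\label{secMain}

Hardness for classes of the arithmetical and analytical hierarchies refers to
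computable many-one reductions. The next two theorems concern one and the same
logic $\Lambda\supseteq\mathsf{K4}$, given by finitely many Sahlqvist axioms
in Definition~\ref{defLambda}.

\begin{thm}[Without fixed points]\label{thmModal}
Every modal formula outside $\Lambda$ is refuted on a $\Lambda$-frame of size
polynomial in its length, and $\Lambda$ is coNP-complete. Moreover, $\Lambda$
is complete for the countable $T_1$ $\Lambda$-spaces.
\end{thm}

\begin{thm}[With fixed points]\label{thmMu}\
\begin{enumerate}
\item The set of theorems of $\muL$ is $\Sigma^0_1$-complete.
\item $\Log(\mathfrak C)$ is $\Pi^0_1$-complete if $\mathfrak C$ is the class
of finite $\Lambda$-frames.
\item $\Log(\mathfrak C)$ is $\Pi^1_2$-complete if $\mathfrak C$ is the class
of all $\Lambda$-frames, or that of all Alexandroff $\Lambda$-spaces.
\item $\Log(\mathfrak C)$ is $\Sigma^1_1$-hard if $\mathfrak C$ is any class
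of $\Lambda$-spaces that contains all the countable $T_1$ ones.
\end{enumerate}
All four lower bounds hold for formulas built from $\top$ and $\Theta$ by
Boolean connectives and $\Diamond$.
\end{thm}

\begin{cor}[Incompleteness]\label{corInc}
The logic $\muL$ is not of the form $\Log(\mathfrak C)$ for any class
$\mathfrak C$ of derivative spaces. In particular, it is Kripke incomplete and
topologically incomplete, and it lacks the FMP. No recursively enumerable
system is sound and complete for the $\mu$-calculus over $\Lambda$-frames, or
over topological $\Lambda$-spaces.
\end{cor}

\begin{proof}
The last claim follows from items 3) and 4). By items 1) and 4), some formula
valid on all $\Lambda$-spaces is unprovable in $\muL$. Any class for which
$\muL$ is sound consists of $\Lambda$-spaces, and so validates that formula.
\end{proof}

The upper bounds in Theorem~\ref{thmMu} hold for general reasons. Thus items
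1)--3) cannot be strengthened by choosing another finite set of Sahlqvist
axioms.

\begin{prop}[Upper bounds]\label{propUpper}
Let $L\supseteq\mathsf{wK4}$ be axiomatized by finitely many Sahlqvist
formulas. Then $\mu\text{-}L$ is $\Sigma^0_1$. Validity of $\mu$-formulas is
$\Pi^0_1$ over finite $L$-frames, and $\Pi^1_2$ both over $L$-frames and over
Alexandroff $L$-spaces.
\end{prop}

\begin{proof}
For the first two bounds, enumerate derivations and finite countermodels. The
last two classes are each defined by a first-order sentence. A formula $\f$,
in negation normal form, holds at a point $w$ of a Kripke model iff the
verifier has a positional winning strategy from $(\f,w)$ in the evaluation
game \cite{EJ91,BW18}. Expand the model by one function for each subformula
$\Diamond\psi$, recording the moves of that strategy, and take a countable
elementary substructure containing $w$. Its frame is in the same class. The
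strategy still wins there, since only the opponent has lost moves.

So $\f$ is satisfiable in the class iff there are a model in the class with
domain contained in $\Nat$, a point and a strategy, such that the verifier
wins all plays following the strategy. This condition is $\Sigma^1_2$.
\end{proof}

\head{Plan of the Proof}
A rooted $\Lambda$-frame has a chain of \emph{numbers} for each counter of a
machine. A configuration is represented by a \emph{cell}, a point that sees an
initial segment of each of these chains. The cells are seen by a further
chain, the \emph{clock}. The axioms say that a clock point that sees a
configuration also sees the next ones, and that at certain steps, called
\emph{ticks}, it hands the computation to a clock point that it sees.

A modal formula can keep only linearly many points of each chain irreflexive.
The intervals between them can be turned into clusters without harming the
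axioms, which gives small models. The formula $\neg\Theta$ has two effects.
It makes the number chains well-founded, so that the counters work correctly.
It also rules out runs with infinitely many ticks, and this is the source of
the analytical lower bounds.

\section{Counter machines with a clock}\label{secMachine}

A \emph{machine} has counters $1,\dots,k$ and a finite set $Q$ of states,
among them three distinct states $\yes$, $\no$ and $\acc$. Each state carries
one of the following instructions:
\begin{itemize}
\item $\mathrm{inc}(i,t)$: add $1$ to counter $i$ and go to $t$;
\item $\mathrm{dec}(i,t,t')$: if counter $i$ is positive, subtract $1$ and go
to $t$, and otherwise go to $t'$;
\item $\mathrm{fork}(t,t')$: go to either $t$ or $t'$;
\item $\mathrm{tick}(t)$: go to $t$;
\item $\mathrm{ask}$: go to $\yes$ if the value of counter $1$ belongs to the
oracle, and to $\no$ otherwise;
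\item $\mathrm{stop}$: no step is possible.
\end{itemize}
Only $\mathrm{ask}$ may lead to $\yes$ or $\no$. A \emph{configuration} is a
pair $c=(s,\tuple n)\in Q\times\Nat^k$. For $A\subseteq\Nat$, an
\emph{$A$-run} is a finite or infinite sequence of configurations that follows
the instructions with oracle $A$. We call $c$ \emph{$A$-quiet} if no $A$-run
from $c$ ticks infinitely often. We omit $A$ when no $\mathrm{ask}$ is
executed.

Given $A$, write $c\rhd c'$ if some $A$-run with at least one tick leads from
$c$ to $c'$. No infinite $\rhd$-path starts at an $A$-quiet configuration $c$,
so $c$ has a countable ordinal \emph{rank}
\[
\rk(c):=\sup\{\rk(c')+1:c\rhd c'\}.
\]
Along an $A$-run the rank never increases, and it decreases at each tick.

Let $H$ be the halting set and $(T_e)_{e\in\Nat}$ a standard enumeration of
the primitive recursive subtrees of $\Nat^{<\omega}$. We use two classical
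facts (see \cite[Ch.~16]{Rogers}). First, the set of $e$ with $T_e$
well-founded is $\Pi^1_1$-complete, and the ranks of these trees are unbounded
in the computable ordinals. Second, for some decidable predicate $P$ the set
\[
B:=\{e:\exists A\subseteq\Nat\ \forall g\in\Nat^\Nat\ \exists n\
P(e,A{\restriction}n,g{\restriction}n)\}
\]
is $\Sigma^1_2$-complete. The next lemma is routine programming, in the style
of Harel's recurrence problems \cite{Harel86}.

\begin{lemma}\label{lemMachine}
There is a machine with states $s_1,\dots,s_4\notin\{\yes,\no\}$ for which the
configurations $c_j(e):=(s_j,e,0,\dots,0)$ have the following properties.
\begin{enumerate}
\item The run from $c_1(e)$ uses only $\mathrm{inc}$ and $\mathrm{dec}$ steps,
and reaches $\acc$ iff $e\in H$.
\item Runs from $c_2(e)$ never ask. It is quiet iff $e\in H$, and then only
finitely many configurations are reachable from it.
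\item Runs from $c_3(e)$ never ask. It is quiet iff $T_e$ is well-founded, and
then its rank is at least that of $T_e$.
\item $c_4(e)$ is $A$-quiet for some $A$ iff $e\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
With enough counters, $\mathrm{inc}$ and $\mathrm{dec}$ provide a subroutine
for any partial computable function \cite{Minsky}. We join four programs with
disjoint sets of states. The first stops in $\acc$ if $e\in H$ and runs
forever otherwise. The second is a copy of it with a tick inserted after each
step.

A loop of $\mathrm{fork}$ and $\mathrm{inc}$ can choose any natural number,
and a run that stays in this loop forever ticks only finitely often. The third
program keeps a finite sequence $\tau$, initially empty. In each round it
stops if $\tau\notin T_e$; otherwise it chooses a number, appends it to $\tau$
and ticks. Its runs with infinitely many ticks correspond to the infinite
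branches of $T_e$. Passing from a node to a child is a $\rhd$-step, which
gives the claim on ranks.

The fourth program starts round $n$ with $A{\restriction}n$ and a sequence
$\tau$ of length $n$ in memory. It stops if $P(e,A{\restriction}n,\tau)$.
Otherwise it asks whether $n\in A$, records the answer, appends a chosen
number to $\tau$ and ticks. Some $A$-run ticks infinitely often iff there is
$g$ such that $P(e,A{\restriction}n,g{\restriction}n)$ fails for all $n$.
\end{proof}

We fix this machine, and number its states so that $Q=\{k+1,\dots,r\}$. From
now on $i$ ranges over $\{1,\dots,k\}$ and $s,t$ over $Q$.

\section{The logic $\Lambda$}\label{secLogic}

\noindent\textbf{Sorts}\
The \emph{auxiliary sorts} are the following variable-free formulas, where
$0\leq j\leq r$:
\begin{align*}
\sS&:=\Diamond\top\wedge\Box\Diamond\top,\qquad
\sD_j:=\Diamond^j\top\wedge\Box^{j+1}\bot,\\
\sM_j&:=\Diamond\sS\wedge\Diamond\sD_j\wedge\Box(\sS\vee\Box^{j+1}\bot).
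\end{align*}
Points of a sort $\sM_j$ are \emph{markers}. They serve to define the
\emph{main sorts}:
\begin{align*}
\sZ&:=\Diamond\sM_0,\qquad
\sN_i:=\Diamond\sM_i\wedge\bigwedge_{j\neq i}\neg\Diamond\sM_j,\\
\sC_s&:=\Diamond\sM_s\wedge\neg\Diamond\sM_0\wedge
\bigwedge_{t\in Q\setminus\{s\}}\neg\Diamond\sM_t .
\end{align*}
Points of these sorts are \emph{clock points}, \emph{$i$-numbers} and
\emph{$s$-cells}, respectively, and together they are the \emph{main points}.
Every sort other than the $\sC_s$, auxiliary or main, is a \emph{chain sort}.
We put $\Diamond_i\f:=\Diamond(\sN_i\wedge\f)$ and
$\Box_i\f:=\Box(\sN_i\imp\f)$, and write $w\up_i$ for the set of $i$-numbers
seen by $w$.

\begin{lemma}\label{lemSorts}
In a transitive frame:
\begin{enumerate}
\item no point has two sorts;
\item main points satisfy $\chi$, and are not seen by points of auxiliary
sorts;
\item a point that sees a clock point is a clock point;
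\item a main point seen by an $i$-number is an $i$-number, and a main point
seen by an $s$-cell is a number or an $s$-cell.
\end{enumerate}
\end{lemma}

\begin{proof}
An $\sS$-point has successors, and all of them are $\sS$-points. So it starts
arbitrarily long paths and sees no dead end. The longest path from a
$\sD_j$-point has length $j$. A marker starts arbitrarily long paths and sees
a dead end. If $j<l$, an $\sM_j$-point sees no $\sD_l$-point, and so is not an
$\sM_l$-point. Thus the auxiliary sorts are disjoint.

A successor of a point of auxiliary sort satisfies $\sS$ or some
$\Box^{j+1}\bot$, so it is not a marker. Every main point sees a marker. This
gives 2), and separates the main sorts from the auxiliary ones. The rest is
read off the definitions, since a point sees every marker that its successors
see.
\end{proof}

\head{Tests}
A \emph{pointer} $u$ is a symbol with a \emph{type} $i$ and two propositional
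variables $p_u,q_u$ of its own. The intention is that $p_u$ names an
$i$-number and $q_u$ the set of points seen by it. A tuple $\tuple u$ always
consists of pointers $u_1,\dots,u_k$ of types $1,\dots,k$. If $v$ has type
$i$, then $\tuple u[v]$ is the result of replacing $u_i$ by $v$. The
\emph{tests} are the following formulas, where $u,v$ have type $i$ in the
first three lines:
\begin{align*}
\Pos(u)&:=\Diamond(p_u\wedge\Diamond\sN_i),\\
\More(u)&:=\Diamond_i\Diamond p_u,\\
\Nsucc(u,v)&:=\Diamond(p_u\wedge\refdia p_v)\vee
\Diamond(p_v\wedge\Diamond_i\Diamond p_u),\\
\In_s(\tuple u)&:=\Diamond\Big(\sC_s\wedge\bigwedge_i
\big(\Diamond p_{u_i}\wedge\Box_i(p_{u_i}\vee q_{u_i})\big)\Big),\\
\Later_s(\tuple u)&:=\Diamond(\sZ\wedge\In_s(\tuple u)),\\
\Out_s(\tuple u)&:=\Box\Big(\sC_s\imp\bigvee_i
(\Box_i q_{u_i}\vee\Diamond_i\Diamond p_{u_i})\Big).
\end{align*}
The first three stand for ``$u\neq0$'', ``there is a number greater than $u$''
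and ``$v\neq u+1$''. The last three say that the configuration
$(s,\tuple u)$ is present, is present at a further clock point, and is absent.
All six are positive in all variables.

\head{Clauses}
Each state $s$ contributes the following \emph{clauses}, according to its
instruction. Here $v$ is a further pointer of type $i$.
\begin{itemize}
\item For $\mathrm{inc}(i,t)$: $\Out_s(\tuple u)\vee\More(u_i)$ and\\
$\Out_s(\tuple u)\vee\Nsucc(u_i,v)\vee\In_t(\tuple u[v])$.
\item For $\mathrm{dec}(i,t,t')$:
$\Out_s(\tuple u)\vee\Pos(u_i)\vee\In_{t'}(\tuple u)$ and\\
$\Out_s(\tuple u)\vee\Nsucc(v,u_i)\vee\In_t(\tuple u[v])$.
\item For $\mathrm{fork}(t,t')$: $\Out_s(\tuple u)\vee\In_t(\tuple u)$ and\\
$\Out_s(\tuple u)\vee\In_{t'}(\tuple u)$.
\item For $\mathrm{tick}(t)$: $\Out_s(\tuple u)\vee\Later_t(\tuple u)$.
\item For $\mathrm{ask}$:
$\Out_s(\tuple u)\vee\In_\yes(\tuple u)\vee\In_\no(\tuple u)$.
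\end{itemize}
There is one more clause, the \emph{oracle clause}
\[
\Out_\yes(u_1,u_2,\dots,u_k)\vee\Out_\no(u_1,v_2,\dots,v_k).
\]

\begin{definition}\label{defLambda}
For $u$ of type $i$, let $\Pt(u):=\Diamond_i(p_u\wedge\Box q_u)$. The logic
$\Lambda$ is the normal extension of $\mathsf{K4}$ by the following axioms.
\begin{enumerate}
\item[A1.] The disjunction of all sorts.
\item[A2.] $\sC_s\imp\neg\Diamond\sC_s$, for each state $s$.
\item[A3.] For each chain sort $\sigma$,
\begin{multline*}
\Diamond(\sigma\wedge p)\wedge\Diamond(\sigma\wedge q)\\
\imp\Diamond(p\wedge\refdia q)\vee\Diamond(q\wedge\refdia p).
\end{multline*}
\item[A4.] $\sZ\wedge\bigwedge_u\Pt(u)\imp\kappa$, for each clause $\kappa$,
where $u$ ranges over the pointers of $\kappa$.
\end{enumerate}
\end{definition}

These finitely many axioms are Sahlqvist formulas; A1 and A2 have no
variables. Axiom A3 says that any two $\sigma$-points with a common
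predecessor are $\rrel$-comparable. So in a rooted $\Lambda$-frame, any two
points of the same chain sort are comparable. By A1, A2 and
Lemma~\ref{lemSorts}, a cell in a $\Lambda$-frame sees no cell and is seen
only by clock points.

To describe A4, let an \emph{assignment at $z$} choose a point
$a_u\in z\up_i$ for each pointer $u$ of the clause, where $i$ is the type of
$u$. A cell $y$ \emph{matches} $\tuple u$ if
\[
a_{u_i}\in y\up_i\subseteq a_{u_i}\up^*\quad\text{for all }i.
\]
It \emph{misses} $\tuple u$ if, for some $i$, either
$y\up_i\subseteq a_{u_i}\up$ or $y\rel b\rel a_{u_i}$ for some $i$-number $b$.

\begin{lemma}\label{lemReading}
A frame validates A4 for $\kappa$ iff, for every clock point $z$ and every
assignment at $z$, some test of $\kappa$ holds in the following sense:
\begin{itemize}
\item $\Pos(u)$: $a_u$ sees an $i$-number;
\item $\More(u)$: $z\rel b\rel a_u$ for some $i$-number $b$;
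\item $\Nsucc(u,v)$: $a_u\rrel a_v$, or $a_v\rel b\rel a_u$ for some
$i$-number $b$;
\item $\In_s(\tuple u)$: $z$ sees an $s$-cell that matches $\tuple u$;
\item $\Later_s(\tuple u)$: $z$ sees a clock point that sees such a cell;
\item $\Out_s(\tuple u)$: every $s$-cell seen by $z$ misses $\tuple u$.
\end{itemize}
\end{lemma}

\begin{proof}
These are the truth conditions at $z$ under the valuation $\|p_u\|=\{a_u\}$,
$\|q_u\|=a_u\up$, which makes the antecedent true at $z$. Any valuation that
makes the antecedent true at $z$ includes one of this form, and $\kappa$ is
positive.
\end{proof}

If some $a_{u_i}$ is reflexive, a cell that matches $\tuple u$ also misses it,
and so creates no obligation. We now take advantage of this.

\section{Small models for modal formulas}\label{secSmall}

Fix a model on a rooted $\Lambda$-frame $(W,\rel)$, and a finite set $\Sigma$
of modal formulas that contains all sorts and is closed under subformulas. Put
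\begin{align*}
\Delta(w)&:=\{\psi\in\Sigma:w\models\Diamond\psi\},\\
\Delta^*(w)&:=\{\psi\in\Sigma:w\models\refdia\psi\}.
\end{align*}
We always have $\Delta(w)\subseteq\Delta^*(w)$, and $w\rel v$ implies
$\Delta^*(v)\subseteq\Delta(w)$. So both sets can only shrink along $\rel$.

\head{Blocks}
Write $w\approx v$ if $w=v$, or if $w$ and $v$ have the same chain sort and
agree on both $\Delta$ and $\Delta^*$. The classes of $\approx$ are
\emph{blocks}; each cell is a block by itself. Blocks are \emph{convex}: if
$w\rrel x\rrel v$, where $w\approx v$ and all three have the same chain sort,
then $x\approx w$. Since the points of a chain sort are comparable, a block of
that sort is determined by $|\Delta|+|\Delta^*|$. Hence each chain sort has at
most $2|\Sigma|+1$ blocks.

Say that there is a \emph{link} from $w$ to $v$ if
$w\approx w'\rel v'\approx v$ for some $w',v'$. Let $\new$ be the transitive
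closure of the link relation, and $\new^*$ the reflexive closure of $\new$.
Then $\new$ contains $\rel$, and whether $w\new v$ depends only on the blocks
of $w$ and $v$. The same is true of $\new^*$, because two distinct points of a
block are comparable, and so are linked in both directions.

\begin{lemma}[Truth Lemma]\label{lemTruth}
Replacing $\rel$ by $\new$ changes the truth set of no formula in $\Sigma$. In
particular, every point keeps its sort.
\end{lemma}

\begin{proof}
The condition $\Delta^*(v)\subseteq\Delta(w)$ holds for links and is
transitive, so it holds whenever $w\new v$. Now use induction on formulas. If
$\Diamond\psi\in\Sigma$ and $w\new v\models\psi$, then
$\psi\in\Delta^*(v)\subseteq\Delta(w)$, so $\Diamond\psi$ was already true at
$w$. The other direction holds since $\new$ contains $\rel$.
\end{proof}

\begin{lemma}[One-Link Lemma]\label{lemLink}
If $w\new v$ and $v$ is a main point, there is a link from $w$ to $v$.
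\end{lemma}

\begin{proof}
It suffices to merge the last two links of a path ending in $v$. So let
\[
w\approx w'\rel x\approx x'\rel v'\approx v .
\]
If $x\rrel x'$, then $w'\rel v'$ and we are done. Otherwise $x$ and $x'$ are
distinct points of one chain sort, and $x'\rel x$. As $x'$ sees the main point
$v'$, this sort is $\sZ$ or some $\sN_i$.

If it is $\sZ$, then $w'$ is a clock point too. Either $w'\rrel x'$, and then
$w'\rel v'$; or $x'\rel w'\rel x$, and then convexity gives
$w\approx x'\rel v'$.

If it is $\sN_i$, then $v'$ is an $i$-number too. Either $x\rrel v'$, and then
$w'\rel v'$; or $x'\rel v'\rel x$, and then convexity gives
$w'\rel x\approx v$.
\end{proof}

\begin{lemma}[Collapse Lemma]\label{lemCollapse}
$(W,\new)$ is a $\Lambda$-frame.
\end{lemma}

\begin{proof}
The frame is transitive. It validates A1 by Lemma~\ref{lemTruth}, A2 by
Lemma~\ref{lemLink}, and A3 because points of one chain sort remain
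comparable.

For A4 we use Lemma~\ref{lemReading}. Suppose that all tests of a clause
$\kappa$ fail in $(W,\new)$ at a clock point $z$, under an assignment $(a_u)$.
For each test $\Out_s(\tuple u)$ of $\kappa$ choose a \emph{witness}, that is,
an $s$-cell $y$ with $z\new y$ that does not miss $\tuple u$ in $(W,\new)$.

By Lemma~\ref{lemLink}, each witness is seen in $(W,\rel)$ by a point of the
block of $z$. For each pointer $u$, so is some $a'_u\approx a_u$. Only
finitely many points of the block of $z$ are involved, and they are pairwise
comparable. So one of them, say $z'$, sees all the witnesses and all the
$a'_u$. As $(W,\rel)$ is a $\Lambda$-frame, some test of $\kappa$ holds in it
at $z'$ under $(a'_u)$. We derive a contradiction in each case.

\emph{The test is $\Pos$, $\More$ or $\Nsucc$.} Its condition only asserts
some instances of $\rel$ and $\rrel$. These give instances of $\new$ and
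$\new^*$, in which we may replace $z'$ by $z$ and each $a'_u$ by $a_u$. So the
test holds in $(W,\new)$ at $z$ under $(a_u)$.

\emph{The test is $\In_s(\tuple u)$ or $\Later_s(\tuple u)$.} The path from
$z'$ to the matching cell $y$ gives a $\new$-path from $z$ in the same way,
and $y\new a_{u_i}$ for all $i$. Let $b$ be an $i$-number with $y\new b$. The
block of $y$ is a singleton, so Lemma~\ref{lemLink} gives
$y\rel b'\approx b$. Then $a'_{u_i}\rrel b'$, whence $a_{u_i}\new^*b$. Thus
$y$ matches $\tuple u$ in $(W,\new)$, and again the test holds there.

\emph{The test is $\Out_s(\tuple u)$.} Its witness $y$ is seen by $z'$, so it
misses $\tuple u$ in $(W,\rel)$, say in coordinate $i$. If
$y\rel b\rel a'_{u_i}$ for an $i$-number $b$, then $y\new b\new a_{u_i}$.
Otherwise $y\up_i\subseteq a'_{u_i}\up$. For each $i$-number $b$ with
$y\new b$ we then have $y\rel b'\approx b$ as before, so $a'_{u_i}\rel b'$ and
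$a_{u_i}\new b$. Either way $y$ misses $\tuple u$ in $(W,\new)$, contrary to
its choice.
\end{proof}

\begin{prop}[Polysize models]\label{propPoly}
There is a model on a $\Lambda$-frame, of size bounded by a fixed polynomial
in $|\Sigma|$, that satisfies every formula of $\Sigma$ satisfied in the given
model.
\end{prop}

\begin{proof}
Call two points \emph{twins} if they have the same sort, the same
$\new$-successors and the same $\new$-predecessors. Points of one block are
twins, so each chain sort has at most $2|\Sigma|+1$ twin classes.

The $\new$-successors of a cell within a given chain sort form a union of
blocks that is closed under $\rel$ within that sort. Such sets are linearly
ordered by inclusion, so there are at most $2|\Sigma|+2$ of them. The same
bound applies to the set of $\new$-predecessors of a cell, all of which are
clock points. If $\ell$ is the number of chain sorts, the cells therefore fall
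into at most $|Q|(2|\Sigma|+2)^{\ell+1}$ twin classes. Both $\ell$ and $|Q|$
are constants.

For each twin class and each $\psi\in\Sigma$ true somewhere in it, select one
point of the class satisfying $\psi$. The set $U$ of selected points has
polynomial size, and meets every class because $\Sigma$ contains the sorts.
Any witness for a formula $\Diamond\psi\in\Sigma$ can be replaced by a twin in
$U$ satisfying $\psi$. So, by induction, restricting $(W,\new)$ to $U$
preserves the truth values of formulas in $\Sigma$. Finally, a map that fixes
$U$ and sends every other point to a twin in $U$ is a p-morphism from
$(W,\new)$ onto this restriction, which is therefore a $\Lambda$-frame.
\end{proof}

\head{From frames to spaces}
Validity need not pass from a frame to its d-morphic preimages, so topological
completeness requires an argument. We use an ultrafilter, an idea familiar
from neighborhood semantics (see \cite{Sheh05}).

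\begin{lemma}\label{lemTone}
Every countable $\Lambda$-frame $\cF=(W,\rel)$ is a d-morphic image of a
countable $T_1$ $\Lambda$-space.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be a nonprincipal ultrafilter on $\Nat$ and let
$\cX:=W\times\Nat$. For $Y\subseteq\cX$ put
\begin{align*}
Y^\sharp&:=\{w:\{n:(w,n)\in Y\}\in\mathcal U\},\\
dY&:=(Y^\sharp\dn)\times\Nat .
\end{align*}
The map $\sharp$ is a Boolean homomorphism with $(dY)^\sharp=Y^\sharp\dn$.
Hence $d$ preserves finite unions, $ddY\subseteq dY$, and $d\{x\}=\varnothing$
for all $x$. So $Y\mapsto Y\cup dY$ is the closure operator of a $T_1$
topology. A point $x$ is in the closure of $Y\setminus\{x\}$ iff
$x\in d(Y\setminus\{x\})=dY$, so $d$ is the Cantor derivative. The projection
onto $W$ is a d-morphism, since $(V\times\Nat)^\sharp=V$ for $V\subseteq W$.

Given a valuation on $\cX$, put $\|p\|_\cF:=\|p\|_\cX^\sharp$. By induction,
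$\|\psi\|_\cF=\|\psi\|_\cX^\sharp$ for every modal $\psi$, and so
$\|\Diamond\psi\|_\cX=\|\Diamond\psi\|_\cF\times\Nat$. The transitivity axiom
and A1--A4 are Boolean combinations of formulas of the form $\Diamond\psi$.
Being valid on $\cF$, they are valid on $\cX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmModal}]
If $\f\notin\Lambda$, then by Sahlqvist completeness $\neg\f$ is satisfied on
a rooted $\Lambda$-frame. Apply Proposition~\ref{propPoly} to the subformulas
of $\neg\f$ and of the sorts to get a small countermodel, and then
Lemma~\ref{lemTone} to get a topological one. Being a $\Lambda$-frame is a
fixed first-order condition, so a small countermodel can be guessed and
checked in polynomial time. Hardness for coNP holds for every consistent
normal logic, and a single irreflexive point is a $\Lambda$-frame.
\end{proof}

\section{Simulation through the perfect core}\label{secSim}

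The Collapse Lemma creates reflexive points that satisfy $\chi$, and so need
not preserve $\neg\Theta$. We now show that this formula makes the machine
run. The Fixed Point Axiom and the Induction Rule enter only through the
following standard facts, the second of which is a relativized L\"ob
principle.

\begin{lemma}\label{lemLob}
The logic $\muL$ proves:
\begin{enumerate}
\item $\neg\Theta\imp\Box\neg\Theta$;
\item $\neg\Theta\wedge\Diamond\psi\imp\Diamond(\psi\wedge\neg\Diamond\psi)$,
whenever it proves $\psi\imp\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), the axiom $\Theta\imp\Diamond(\Theta\wedge\chi)$ yields
$\Theta\imp\Diamond\Theta$ and, by transitivity,
$\Diamond\Theta\imp\Diamond(\Theta\wedge\chi)$. Together these give
$\Diamond\Theta\imp\Diamond(\Diamond\Theta\wedge\chi)$, and the Induction Rule
gives $\Diamond\Theta\imp\Theta$.

For 2), let $\theta:=\Diamond\psi\wedge\Box(\psi\imp\Diamond\psi)$. In
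$\mathsf{K4}$ we have $\theta\imp\Diamond(\theta\wedge\psi)$. Hence
$\theta\imp\Diamond(\theta\wedge\chi)$, and so $\theta\imp\Theta$, which is
equivalent to the claim.
\end{proof}

\head{Numerals and configurations}
The \emph{$i$-height} $h_i(w)\in\Nat\cup\{\infty\}$ of a point is the supremum
of those $n$ for which there is a path $w\rel b_1\rel\cdots\rel b_n$ with all
$b_l$ being $i$-numbers. Thus $\Box_i^n\bot$ says that $h_i<n$, and
\[
\eta_i^n:=\Box_i^{n+1}\bot\wedge\neg\Box_i^n\bot
\]
says that $h_i=n$. A point of $i$-height $n+1$ sees an $i$-number of
$i$-height $n$. For a configuration $c=(s,\tuple n)$ put
\[
\gamma_c:=\sZ\wedge\neg\Theta\wedge
\Diamond\Big(\sC_s\wedge\bigwedge_i\eta_i^{n_i+1}\Big).
\]

\begin{lemma}[Simulation Lemma]\label{lemSim}
Let $c=(s,\tuple n)$. The logic $\muL$ proves:
\begin{enumerate}
\item $\gamma_c\imp\gamma_{c'}$, if $c'$ follows $c$ by $\mathrm{inc}$,
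$\mathrm{dec}$ or $\mathrm{fork}$;
\item $\gamma_c\imp\Diamond\gamma_{c'}$, if $c'$ follows $c$ by a tick;
\item $\gamma_c\imp\gamma_{(\yes,\tuple n)}\vee\gamma_{(\no,\tuple n)}$, if
$s$ carries $\mathrm{ask}$;
\item $\neg(\gamma_{(\yes,\tuple n)}\wedge\gamma_{(\no,\tuple m)})$, if
$n_1=m_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{give the value $n$} to a pointer $u$ of type $i$ is to substitute
\[
p_u:=\sN_i\wedge\eta_i^n,\qquad q_u:=(\sN_i\imp\Box_i^n\bot).
\]
We show that each formula in the statement follows, at any point $z$ of any
transitive model, from finitely many such instances of A4 and instances of
Lemma~\ref{lemLob}. Here $\Theta$ is treated as a propositional variable.
Derivability then follows from the completeness of $\mathsf{K4}$.

Say that $z$ \emph{sees the value $n$} of type $i$ if it sees an $i$-number of
$i$-height $n$. It then sees all smaller values of that type as well. Let $u$
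have type $i$ and value $n$, and let $\tuple u$ have values $\tuple n$. The
following hold at $z$.

(a) If $z$ sees the value of $u$, then $\Pt(u)$ is true.

(b) If $n=0$, then $\Pos(u)$ is false.

(c) If $v$ has value $n+1$, then $\Nsucc(u,v)$ is false. Indeed, its two
disjuncts would give $n\geq n+1$ and $n+1\geq n+2$, respectively.

(d) If $\In_t(\tuple u)$ is true, then $z$ sees a $t$-cell $y$ with
$h_i(y)=n_i+1$ for all $i$. Indeed, the cell sees an $i$-number of $i$-height
$n_i$ and none of greater $i$-height.

(e) If $\gamma_{(t,\tuple n)}$ is true, then $z$ sees the values of all $u_i$,
and $\Out_t(\tuple u)$ is false. Indeed, $z$ sees a $t$-cell $y$ with
$h_i(y)=n_i+1$ for all $i$. But $\Box_iq_{u_i}$ at $y$ would give
$h_i(y)\leq n_i$, and $\Diamond_i\Diamond p_{u_i}$ would give
$h_i(y)\geq n_i+2$.

For 1)--3), assume $\gamma_c$ at $z$ and give $\tuple u$ the values
$\tuple n$. By (a) and (e), all $\Pt(u_i)$ are true and $\Out_s(\tuple u)$ is
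false.

\emph{Increment.} The first clause gives $\More(u_i)$. This implies
$\Diamond\psi$ for $\psi:=\sN_i\wedge\neg\Box_i^{n_i+1}\bot$, and
$\psi\imp\chi$ is a theorem of $\mathsf{K4}$ by Lemma~\ref{lemSorts}. By
Lemma~\ref{lemLob}(2), $z$ sees a point satisfying
$\psi\wedge\neg\Diamond\psi$, which is an $i$-number of $i$-height exactly
$n_i+1$. Give $v$ that value. By (a) and (c), the second clause yields
$\In_t(\tuple u[v])$, and (d) yields $\gamma_{c'}$.

\emph{Decrement.} If $n_i=0$, use the first clause with (b) and (d). Otherwise
give $v$ the value $n_i-1$, which $z$ sees, and use the second clause with
(a), (c) and (d).

\emph{Fork and ask.} Use the relevant clause and (d).

\emph{Tick.} The clause gives a clock point $z'$, seen by $z$, at which
$\In_t(\tuple u)$ is true. By Lemma~\ref{lemLob}(1), $z'\models\neg\Theta$. By
(d) at $z'$, we get $z'\models\gamma_{c'}$.

For 4), give $\tuple u$ the values $\tuple n$ and $v_2,\dots,v_k$ the values
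$m_2,\dots,m_k$. If both conjuncts were true, then by (a) and (e) this
instance of A4 for the oracle clause would be false.
\end{proof}

Using transitivity, we obtain
\begin{equation}\label{eqTick}
\muL\vdash\gamma_c\imp\Diamond\gamma_{c'}
\end{equation}
whenever $c\rhd c'$ by a run that does not ask.

\head{From models to runs}
In a space we can form the union of infinitely many truth sets, whether or not
a formula defines it. The next lemma rests on this, as do the incompleteness
arguments of Fine \cite{Fine74} and Gerson \cite{Gerson75}.

\begin{lemma}[Space Lemma]\label{lemSpace}
Suppose that runs from $c$ never ask. If $\gamma_c$ is satisfiable on a
$\Lambda$-space, then $c$ is quiet.
\end{lemma}

\begin{proof}
Suppose that $c=c^0\rhd c^1\rhd\cdots$, and let
$Y:=\bigcup_n\|\gamma_{c^n}\|$ in any $\Lambda$-space. By \eqref{eqTick} and
soundness, $Y\subseteq dY$. Also $Y\subseteq\|\sZ\|\subseteq\|\chi\|$. Thus
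$Y\subseteq d(Y\cap\|\chi\|)$, and so $Y\subseteq\|\Theta\|$. As each
$\gamma_{c^n}$ implies $\neg\Theta$, the set $Y$ is empty.
\end{proof}

On a frame we can also extract an oracle.

\begin{lemma}[Frame Lemma]\label{lemFrame}
If $\gamma_c$ is satisfiable on a $\Lambda$-frame, then $c$ is $A$-quiet for
some $A$.
\end{lemma}

\begin{proof}
Let $z\models\gamma_c$, and put
\[
A:=\{n_1:\tuple n\in\Nat^k\text{ and }z\models\gamma_{(\yes,\tuple n)}\}.
\]
Given an infinite $A$-run $c=c^0,c^1,\dots$, we find points
$z=z_0\rrel z_1\rrel\cdots$ with $z_l\models\gamma_{c^l}$, such that
$z_l\rel z_{l+1}$ whenever step $l$ is a tick. At a tick,
Lemma~\ref{lemSim}(2) provides $z_{l+1}$. At all other steps we take
$z_{l+1}:=z_l$. Lemma~\ref{lemSim}(1) justifies this unless the step asks.

So let $c^l=(s,\tuple n)$, where $s$ carries $\mathrm{ask}$. By
Lemma~\ref{lemSim}(3), $z_l$ satisfies $\gamma_{(\yes,\tuple n)}$ or
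$\gamma_{(\no,\tuple n)}$. The point $z$ satisfies the same formula, since it
satisfies $\sZ\wedge\neg\Theta$ and sees everything that $z_l$ sees. In the
first case $n_1\in A$ by definition. In the second, $n_1\notin A$ by
Lemma~\ref{lemSim}(4). In both cases the formula is $\gamma_{c^{l+1}}$.

If the run had infinitely many ticks, there would be an infinite path of clock
points from $z$, contradicting $z\models\neg\Theta$.
\end{proof}

\head{From runs to models}
For the converse, we let each clock point see the configurations up to a given
rank.

\begin{lemma}[Realization Lemma]\label{lemReal}
Let $c$ be $A$-quiet, with state other than $\yes$ and $\no$, and let $\cR$ be
the set of configurations on $A$-runs from $c$.
\begin{enumerate}
\item $\gamma_c$ is satisfiable on a countable irreflexive $\Lambda$-frame
that has $s$-cells only for the states $s$ occurring in $\cR$.
\item If $\cR$ is finite, $\gamma_c$ is satisfiable on a finite
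$\Lambda$-frame.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho:=\rk(c)$, and $\cR_\xi:=\{c'\in\cR:\rk(c')\leq\xi\}$ for
$\xi\leq\rho$. Let $I_i$ be the least initial segment of $\Nat$ containing all
values of counter $i$ in $\cR$. Start with a frame $O$, which is a copy of
$(\Nat,<)$ for 1) and a single reflexive point for 2). Add the following
points and arrows, and take the transitive closure:
\begin{itemize}
\item $b_j$ for $0\leq j\leq r$, seeing all $b_l$ with $l<j$;
\item $m_j$ for $0\leq j\leq r$, seeing $b_j$ and all of $O$;
\item $x_i^n$ for $n\in I_i$, seeing $m_i$ and all $x_i^l$ with $l<n$;
\item $y_{(s,\tuple n)}$ for $(s,\tuple n)\in\cR$, seeing $m_s$ and
$x_1^{n_1},\dots,x_k^{n_k}$;
\item $z_\xi$ for $\xi\leq\rho$, seeing $m_0$, all $x_i^n$, all $z_\zeta$ with
$\zeta<\xi$, and all $y_{c'}$ with $c'\in\cR_\xi$.
\end{itemize}
In case 1) the frame is countable and irreflexive. In case 2) it is finite, as
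$\rho$ and all $I_i$ are then finite.

The points of $O$ have sort $\sS$, each $b_j$ has sort $\sD_j$, and each $m_j$
has sort $\sM_j$. The other points see markers, so they are not markers
themselves. It follows that $x_i^n$, $y_{(s,\tuple n)}$ and $z_\xi$ have sorts
$\sN_i$, $\sC_s$ and $\sZ$. Axioms A1--A3 are now immediate.

For A4, consider an assignment at $z_\xi$, and identify $x_i^n$ with $n$. The
cell $y_{(s,\tuple l)}$ matches $\tuple n$ iff $\tuple l=\tuple n$. It misses
$\tuple n$ iff $l_i<n_i$ or $l_i>n_i$ for some $i$. So the conditions of
Lemma~\ref{lemReading} become:
\begin{align*}
\Pos(n)&\iff n\neq0,\\
\More(n)&\iff n+1\in I_i,\\
\Nsucc(n,n')&\iff n'\neq n+1,\\
\In_s(\tuple n)&\iff(s,\tuple n)\in\cR_\xi,\\
\Later_s(\tuple n)&\iff(s,\tuple n)\in\cR_\zeta\text{ for some }\zeta<\xi,\\
\Out_s(\tuple n)&\iff(s,\tuple n)\notin\cR_\xi .
\end{align*}
The clauses for the instructions hold because $\cR_\xi$ is closed under the
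steps of $A$-runs and each tick lowers the rank. The states $\yes$ and $\no$
arise in $\cR$ only from $\mathrm{ask}$. So $(\yes,\tuple n)\in\cR$ implies
$n_1\in A$, while $(\no,\tuple n)\in\cR$ implies $n_1\notin A$. This gives the
oracle clause.

Finally, no point of $O$ satisfies $\chi$, and there is no infinite path
outside $O$. So $\Theta$ is false everywhere. The cell $y_{(s,\tuple n)}$ has
$i$-height $n_i+1$, and $z_\rho$ sees $y_c$. Hence $z_\rho\models\gamma_c$.
\end{proof}

\section{Proof of the main lower bounds}\label{secProof}

\begin{proof}[Proof of Theorem~\ref{thmMu}]
The upper bounds are given by Proposition~\ref{propUpper}. For the lower
bounds we use the four items of Lemma~\ref{lemMachine} in turn. The formulas
below are computable from $e$ and have the required form.

1) We claim that $\muL$ proves $\gamma_{c_1(e)}\imp\Diamond\sC_\acc$ iff
$e\in H$. If $e\in H$, apply Lemma~\ref{lemSim}(1) along the run. If
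$e\notin H$, the run never ticks and never reaches $\acc$. Then
Lemma~\ref{lemReal}(1) provides a $\Lambda$-frame that satisfies
$\gamma_{c_1(e)}$ and has no $\acc$-cell. By soundness, the implication is
unprovable.

2) If $e\in H$, then $\gamma_{c_2(e)}$ is satisfiable on a finite
$\Lambda$-frame, by Lemma~\ref{lemReal}(2). If $e\notin H$, it is satisfiable
on no $\Lambda$-space, by Lemma~\ref{lemSpace}. So $\neg\gamma_{c_2(e)}$ is
valid on the finite $\Lambda$-frames iff $e\notin H$.

3) If $e\in B$, then by Lemma~\ref{lemReal}(1) the formula $\gamma_{c_4(e)}$
is satisfiable on an irreflexive $\Lambda$-frame, that is, on an Alexandroff
$\Lambda$-space. If $e\notin B$, it is satisfiable on no $\Lambda$-frame, by
Lemma~\ref{lemFrame}. So, for either class, $\neg\gamma_{c_4(e)}$ is valid iff
$e\notin B$.

4) If $T_e$ is well-founded, then $\gamma_{c_3(e)}$ is satisfiable on a
countable $T_1$ $\Lambda$-space, by Lemmas~\ref{lemReal}(1)
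and~\ref{lemTone}. Otherwise it is satisfiable on no $\Lambda$-space, by
Lemma~\ref{lemSpace}. So $\neg\gamma_{c_3(e)}\in\Log(\mathfrak C)$ iff $T_e$
has an infinite branch.
\end{proof}

\head{Length of the iteration}
A key step in \cite[Sec.~VI]{BBF} is that the relevant fixed points are
reached at a finite stage in the selected model. Over $\Lambda$, no computable
ordinal bounds the number of stages that a satisfiable formula may require. In
a space $\cX$, put $\Theta^0:=\cX$ and
$\Theta^{\alpha+1}:=d(\Theta^\alpha\cap\|\chi\|)$, and take intersections at
limit stages. This sequence decreases to $\|\Theta\|$.

\begin{cor}
For every computable ordinal $\alpha$ there is a formula, satisfiable on a
countable $T_1$ $\Lambda$-space, such that $\Theta^\alpha\neq\|\Theta\|$ in
every $\Lambda$-space on which it is satisfiable.
\end{cor}

\begin{proof}
Choose $e$ so that $c:=c_3(e)$ is quiet and $\rk(c)\geq\alpha$. We have just
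seen that $\gamma_c$ is satisfiable as required. We show by induction on
$\beta$ that, in any $\Lambda$-space, $\|\gamma_{c'}\|\subseteq\Theta^\beta$
for all $c'$ reachable from $c$ with $\rk(c')\geq\beta$. Only the successor
case needs an argument. If $\rk(c')\geq\beta+1$, there is $c''$ with
$c'\rhd c''$ and $\rk(c'')\geq\beta$. By \eqref{eqTick},
\[
\|\gamma_{c'}\|\subseteq d\|\gamma_{c''}\|\subseteq
d(\Theta^\beta\cap\|\chi\|)=\Theta^{\beta+1}.
\]
So a point satisfying $\gamma_c$ lies in $\Theta^\alpha\setminus\|\Theta\|$.
\end{proof}

\head{Natural sublanguages}
The transfer theorem of \cite{BBF} also covers each sublanguage closed under
substitution, Boolean connectives and $\Diamond$, with derivations confined to
it. Our derivations use no fixed point other than $\Theta$. So undecidability,
incompleteness and all the lower bounds hold for every such sublanguage that
contains $\Theta$, including those of the perfect core and of the tangled
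derivative.

\section{Conclusion and comparison with other work}\label{secConcl}

We have shown that the cofinal subframe hypothesis of \cite{BBF} cannot be
dropped. Nor can it be replaced by the conjunction of transitivity, a finite
Sahlqvist axiomatization, topological completeness and the polysize model
property. The example separates two ways of obtaining finite models. Selection
removes points and can respect fixed points, but may remove witnesses that the
axioms demand. Our collapse, a variant of transitive filtration, keeps the
witnesses but adds cycles, which a perfect core detects.

Several positive results surround the example. Goldblatt and Hodkinson
\cite{GH18} proved the FMP for tangle logics over a range of particular
transitive logics. Kikot, Shapirovsky and Zolin \cite{KSZ} transferred
completeness to the transitive closure modality for canonical logics that
admit definable filtration. Rooduijn and Venema \cite{RV21} did so for the
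continuous $\mu$-calculus, also under canonicity and a filtration hypothesis;
the perfect core lies outside that fragment. Bezhanishvili and Hodkinson
\cite{BH12} proved a Sahlqvist completeness theorem for the $\mu$-calculus
over descriptive frames, where fixed points are computed from clopen sets.
Corollary~\ref{corInc} shows that such a theorem fails for the standard
semantics, relational or topological, even for fixed-point-free axioms over
$\mathsf{K4}$ whose modal logic has the FMP.

On the negative side, Sahlqvist logics can already be undecidable or lack the
FMP in the modal language \cite{CZ95,CZ97}, and their $\mu$-calculi inherit
these defects. Our $\Lambda$ has neither defect. Hemaspaandra \cite{Hem96}
does start from a decidable canonical logic, but her added modality reaches
points that no modal formula reaches. In our setting $\Box$ already reaches
all successors at any distance, and the fixed point contributes only
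well-foundedness. That alone raises the complexity of frame validity from coNP
to $\Pi^1_2$.

We leave open the exact complexity of validity over all topological
$\Lambda$-spaces. The Frame Lemma uses the fact that a point of a frame has a
least neighborhood, throughout which the oracle answers agree. In a general
space each answer may be respected only in a neighborhood of its own, and we
do not know whether $\Pi^1_2$-hardness persists. Our construction also depends
on detecting isolated points, so it says nothing about the semantics in which
$\Diamond$ is topological closure.

\end{document}
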